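# Robust Estimation and Minimax Rates in Partial Linear Models with a Rough Covariate Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial linear model with one covariate and Gaussian errors, when both the nonparametric component and the trend of the covariate are unknown and may be irregular. Suppose first that both belong to a class which is stable under shrinkage and sign changes of wavelet coefficients. We bound the minimax error for the regression coefficient from above and below by one modulus of the class. For the ball of any unconditional norm or quasi-norm, the bounds agree up to a power of $\log n$ that depends only on the constant in the triangle inequality. For other classes, the lower bound requires an enlargement by about $\log n$ elements. No entropy condition is needed, and the same modulus governs the estimation of the noise variance. For two possibly different Besov bodies, with positive smoothness and finite integrability indices and in any dimension, we find the minimax rate up to constants. One robust M-estimator attains all these Besov rates without tuning.

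*Keywords*: partly linear models, wavelets, Besov bodies, M-estimation, minimax rates, variance estimation, Poincaré inequality.

## 1 Introduction

Suppose that a covariate and a response are recorded at deterministic points $t_1,\dots,t_n$, with
$$X_i=g(t_i)+\xi_i,\qquad Y_i=\beta X_i+f(t_i)+u_i. \tag{1}$$
The errors $\xi_i\sim\mathcal N(0,\tau^2)$ and $u_i\sim\mathcal N(0,\sigma^2)$ are independent, and the functions $f$ and $g$ are unknown. This is the design of Rice (1986) and Speckman (1988). We ask how accurately $\beta$ can be estimated.

Gannaz (2007) observed that the wavelet coefficients of $f$ act as outliers in a linear model, and that soft thresholding amounts to Huber's estimation of $\beta$. She stated the rate $\sqrt{\log n/n}$ and discussed her design assumptions for polynomial trends $g$. When $g$ is as irregular as $f$, its coefficients become leverage points, and they may occur exactly where the outliers are.

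The effect of this confounding is understood for particular classes. Wang, Brown and Cai (2011) treat Hölder functions by differencing, and Wang, Brown, Cai and Levine (2008) determine the effect of a Hölder mean on variance estimation. For sparse means, estimators based on the characteristic function gain logarithmic factors (Cai and Jin, 2010; Comminges et al., 2021; Kotekal and Gao, 2024). Jacod and Reiss (2014) find a similar gain for volatility in the presence of jumps.

The available general theories address other questions. For a fixed regressor, the modulus of continuity gives the minimax risk over convex classes (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020) and over unions of a few convex classes (Cai and Low, 2004). In (1), however, $\beta$ is a ratio of covariances of the noise. The structure-agnostic bounds of Gu et al. (2026) and Hu and Simchi-Levi (2026) concern random designs, and the worst case allowed by given learning errors.

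We give an answer class by class. The squared wavelet coefficients of the nuisance functions, truncated at the noise level, play the part of a contamination. It is harmful when it can be spread at random over almost all coefficients in a way that the data cannot locate. Theorem 1 shows that a Poincaré inequality expresses this property, up to logarithmic factors, for the ball of every unconditional quasi-norm. Theorem 2 removes the logarithmic gap for Besov bodies and allows $f$ and $g$ to have different indices. For instance, if both have smoothness $s$ and integrability $\pi$ in dimension $d$, the minimax error is of order
$$n^{-1/2}+n^{-2s/d}\quad(2\le\pi<\infty),\qquad\quad n^{-1/2}+\frac{n^{-s\pi/d}}{(\log n)^{1-\pi/2}}\quad(0<\pi<2).\tag{2}$$

Section 2 describes the model and the modulus. Section 3 presents two estimators, Section 4 states the minimax results and Section 5 gives examples. The proofs are in the Appendix.

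## 2 The model in the wavelet domain

### 2.1 The setup

Let $W$ be an orthogonal $n\times n$ matrix, typically a discrete wavelet transform. Let $a,z,\gamma,\theta$ be the transforms of the vectors $(X_i)$, $(Y_i)$, $(g(t_i))$, $(f(t_i))$. Model (1) becomes
$$a_i=\gamma_i+\tau\epsilon'_i,\qquad z_i=\beta a_i+\theta_i+\sigma\epsilon_i,\tag{3}$$
with independent standard normal errors. We assume $|\beta|\le1$ and $\sigma^2,\tau^2\in[1/2,2]$. All three are unknown.

For $\Theta,\Gamma\subset\mathbb R^n$, the minimax error $R(\Theta,\Gamma)$ is the infimum of the numbers $\rho$ for which some estimator, possibly randomized, satisfies
$$\mathbb P(|\hat\beta-\beta|>\rho)\le1/4$$
for all $\beta,\sigma,\tau$, all $\theta\in\Theta$ and all $\gamma\in\Gamma$. We write $R(\Theta)=R(\Theta,\Theta)$.

Throughout, $n\ge3$ and
$$\ell=\log n,\qquad m=\lceil\ell\rceil,\qquad L=4\sqrt\ell .$$
The letter $G$ denotes a standard Gaussian variable or vector, independent of what precedes it, and $\varphi$ is the standard normal density. The Euclidean norm of a vector or tensor is $\|\cdot\|$. Constants $c,C>0$ are absolute unless stated otherwise.

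### 2.2 Solid classes and Besov bodies

A nonempty set $\Theta$ is *solid* if $\theta\in\Theta$ and $|\theta'_i|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. Its enlargements are the solid sets
$$\Theta_k=\Big\{\theta:\ \text{there are }\theta^1,\dots,\theta^k\in\Theta\text{ with }\theta_i^2\le\frac1k\sum_{j=1}^k(\theta^j_i)^2\text{ for all }i\Big\}.$$

For a grid of $n=2^{Jd}$ points in $[0,1]^d$, the coefficients are grouped into levels $\Lambda_0,\dots,\Lambda_J$, with $|\Lambda_0|=1$ and $|\Lambda_j|=2^{jd}-2^{(j-1)d}$. For $s>0$, $0<\pi<\infty$, $0<r\le\infty$ and $A>0$, the Besov body $\mathcal B^s_{\pi,r}(A)$ is defined by
$$\Big\|\Big(n^{-1/2}\,2^{j(s+d/2-d/\pi)}\,\|\theta_{\Lambda_j}\|_\pi\Big)_{0\le j\le J}\Big\|_r\le A.\tag{4}$$

### 2.3 The contamination modulus

A random vector $S$ with finitely many values is called *regular* if
$$\operatorname{Var}\psi(S+G)\le2\,\mathbb E\|\nabla\psi(S+G)\|^2\quad\text{for all smooth Lipschitz }\psi.\tag{5}$$
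For constant $S$, this holds with $1$ in place of $2$. So a regular vector adds little to the fluctuations that noise alone can produce.

For a solid class, put $\mathcal E(\Theta)=\{x\in[0,1]^n:(\sqrt{x_i})_i\in\Theta\}$ and
$$\delta(\Theta)=\sup\Big\{\delta\in(0,1]:\ \text{some regular }S\in\mathcal E(\Theta)\text{ has }\#\{i:\mathbb ES_i<\delta\}\le\delta^{-2}\Big\}.\tag{6}$$
This definition uses a single prior and its first moments. It does not ask that any two laws be matched. We check in Appendix A that
$$\delta(\Theta)\ge n^{-1/2},\qquad\delta(M\Theta)\le M^2\delta(\Theta)\quad(M\ge1).\tag{7}$$

## 3 Trimming and M-estimation

### 3.1 A trimmed estimator

The modulus measures how clean a set of coefficients can be selected from the data.

**Proposition 1.** *There are absolute constants $C_0\ge1$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\Theta$ be solid with $\delta=\delta(\Theta)\le1/2$. From $y\sim\mathcal N(\mu,I_n)$, a randomized rule can select a set $I$ with $|I|>(2\delta)^{-2}$ so that, for every $\mu\in\Theta$,*
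$$\mathbb P\Big(\frac1{|I|}\sum_{i\in I}\sin^2(\mu_i/L)>C_0\ell^{3/2}\delta\Big)\le\frac1{20}.$$

Now let $y\sim\mathcal N(\mu,vI_n)$ with $\mu\in\Theta$ and unknown $v\in[1/2,10]$. For each $v_0\in n^{-1}\mathbb Z\cap[1/2,10]$ we proceed as follows.

1. With one auxiliary vector $G$, form $y'=(y+\sqrt{v_0}\,G)/\sqrt{2v_0}$ and $y''=(y-\sqrt{v_0}\,G)/\sqrt{2v_0}$.
2. Select $I$ from $y'$ by Proposition 1.
3. Accept $v_0$ if
$$T(v_0):=\frac{e^{2/L^2}}{|I|}\sum_{i\in I}\cos(2y_i''/L)\ \ge\ 1-3C_0\ell^{3/2}\delta.$$

Let $\hat v(y)$ be the smallest accepted value, or $10$ if there is none. Using the polarization of Gnanadesikan and Kettenring (1972), set
$$\tilde\beta=\frac{\hat v(a+z)-\hat v(a-z)}{4\,\hat v(a)},\tag{8}$$
where $\hat v$ is built for the class $4\Theta_2$.

### 3.2 A sine M-estimator

The selection rule above comes from a minimax theorem and is not explicit. For Besov bodies an explicit estimator is available. Fix a set $\Lambda$ of $N\ge n/2$ indices; for wavelets, take the finest level. Put
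$$H_j(b)=\frac1N\sum_{i\in\Lambda}e^{-a_i^2/2}\,\sin(\sqrt j\,a_i)\,\sin\big(\sqrt j\,(z_i-ba_i)\big),\qquad1\le j\le\lceil\ell^2\rceil.$$
This estimating function bounds the influence of leverage points as well as residuals. Raising the frequency $\sqrt j$ lowers the bias of its root and increases the variance.

We choose the frequency in the manner of Lepski (1990). Let $\mathcal C_j=\{b\in[-1,1]:|H_j(b)|\le j^2/\sqrt N\}$. Take the least $j$ for which $\bigcap_{k\ge j}\mathcal C_k$ is nonempty, and let $\hat\beta$ be the least point of this intersection. Set $\hat\beta=0$ if there is no such $j$.

**Proposition 2.** *Define*
$$Q(h)=\frac1N\sum_{i\in\Lambda}(|\theta_i|\wedge h)(|\gamma_i|\wedge h).$$
*If $N^{-1}\sum_{i\in\Lambda}\big((\theta_i^2+\gamma_i^2)\wedge1\big)\le\ell^{-5}$, then with probability at least $3/4$,*
$$|\hat\beta-\beta|\le C\min_{j\ge1}\big\{e^{2j}n^{-1/2}+Q(j^{-1/2})\big\}.$$

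## 4 Minimax properties

**Theorem 1.** *For every solid $\Theta\subset\mathbb R^n$,*
$$R(\Theta)\le C\ell^{5/2}\,\delta(\Theta_2),\qquad\delta(\Theta)\le C\ell^{9/2}\,R(\Theta_m).\tag{9}$$
*If moreover $\Theta+\Theta\subset K\Theta$ for some $K\ge1$, then*
$$c_K\,\ell^{-9/2-2\log_2K}\,\delta(\Theta)\ \le\ R(\Theta)\ \le\ C_K\,\ell^{5/2}\,\delta(\Theta),\tag{10}$$
*where $c_K$ and $C_K$ depend only on $K$.*

The upper bounds come from the trimmed estimator (8). Statement (10) covers every solid convex set and the ball of every unconditional quasi-norm. On each such class, discarding contaminated coefficients is optimal up to logarithms.

For two Besov bodies, define
$$B_n(h)=\max_{0<\rho\le1}\ \rho\,\min\big(h,\ n^{-s/d}\rho^{-1/\pi}\big)\,\min\big(h,\ n^{-s'/d}\rho^{-1/\pi'}\big).$$
Here $\rho$ is the fraction of coefficients at which both nuisances are present. We have $B_n(1)=n^{-\kappa}$, where
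$$\kappa=\min_{x\ge0}\big\{x+(s/d-x/\pi)_++(s'/d-x/\pi')_+\big\}.$$

**Theorem 2.** *Let $s,s'>0$, $0<\pi,\pi'<\infty$ and $0<r,r'\le\infty$. Then*
$$R\big(\mathcal B^s_{\pi,r}(A),\ \mathcal B^{s'}_{\pi',r'}(A')\big)\ \asymp\ n^{-1/2}+B_n\big((\log n)^{-1/2}\big),$$
*with constants depending only on $d$ and the parameters of the two bodies. The estimator $\hat\beta$ of Section 3.2 attains this rate for all such pairs. The lower bound holds even if $\sigma=\tau=1$ is known. The rate is $n^{-1/2}$ if and only if $\kappa\ge1/2$.*

### 4.1 Estimation of the variance

Thresholding requires the noise level, which is usually estimated from the median absolute deviation of the finest coefficients. Let $R_\sigma(\Theta)$ be the minimax error for $\sigma^2\in[1/2,2]$, defined as in Section 2.1, when one observes $\mathcal N(\theta,\sigma^2I_n)$ with $\theta\in\Theta$.

**Theorem 3.** *For every solid $\Theta$,*
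$$R_\sigma(\Theta)\le C\ell^{5/2}\delta(\Theta),\qquad\delta(\Theta)\le C\ell^{9/2}R_\sigma(\Theta_m).$$
*If $\Theta+\Theta\subset K\Theta$, then (10) also holds for $R_\sigma$.*

## 5 Examples

**Example 1: equal Besov indices.** When $(s,\pi)=(s',\pi')$ and $n$ is large, the maximum defining $B_n(\ell^{-1/2})$ is reached at $\rho=1$ if $\pi\ge2$, and at $\rho=(n^{-s/d}\sqrt\ell)^\pi$ if $\pi<2$. This gives (2). The parametric rate is attainable exactly when $s\min(\pi,2)\ge d/2$.

Consider the range $d=1$, $s>1/\pi$ used by Gannaz, with a trend in the same body. There is no logarithmic loss, unless $\pi>4$ and $s<1/4$. In that case every estimator loses a power of $n$.

For $s=\pi=1$, the scale of bounded variation, the rate is $n^{-1/2}$ when $d\le2$ and $n^{-1/d}/\sqrt{\log n}$ when $d\ge3$. Robustness already matters for $d=2$. A single coefficient with $\theta_i=\gamma_i\asymp\sqrt n$ is allowed there, and it makes least squares on the finest level inconsistent.

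**Example 2: quadratically convex classes.** Let $\Theta$ be solid with $\{(\theta_i^2)_i:\theta\in\Theta\}$ convex, as in Donoho, Liu and MacGibbon (1990). Then $\Theta_k=\Theta$, and $S$ can be replaced by $\mathbb ES$ in (6). Up to logarithms, $R(\Theta)$ is the supremum of the $\delta\le1$ for which $\Theta$ contains a coordinate cube of half-side $\sqrt\delta$ and codimension at most $\delta^{-2}$.

**Example 3: clustered outliers.** Divide the indices into $M$ blocks of size $b$. Let $\Theta^{(k)}$ consist of the vectors supported on at most $k$ blocks. We show in Appendix A that, for $1\le k\le M/4$,
$$c\,\frac{k}{M\sqrt b}\ \le\ \delta(\Theta^{(k)})\ \le\ C\Big(n^{-1/2}+\ell\,\frac k{M\sqrt b}\Big).\tag{11}$$
Since $(\Theta^{(k)})_j\subset\Theta^{(jk)}$, Theorem 1 gives $R(\Theta^{(k)})=n^{-1/2}+k/(M\sqrt b)$ up to logarithmic factors, for $k\le M/8$. For a given fraction $k/M$ of outliers, clustering divides the confounding error by $\sqrt b$. So the rate is not determined by the number of outliers.

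## Conclusion

Viewing wavelet coefficients as outliers determines the minimax error in model (1). It does so up to logarithms on the ball of any unconditional quasi-norm, and up to constants on pairs of Besov bodies. Theorem 1 assumes a common class for $f$ and $g$, its logarithmic powers are not optimized, and it gives no efficient algorithm. The lower bounds use the Gaussian law of the errors.

## Appendix A. Elementary properties of the modulus

Regularity is preserved by a diagonal matrix $D$ with entries in $[0,1]$. Indeed, $DS+G$ has the law of $D(S+G)+(I-D^2)^{1/2}G'$, and Poincaré inequalities tensorize. Taking $D=M^{-2}I$ gives the second part of (7). Taking $S=0$ gives the first. Also by tensorization, a vector made of independent regular subvectors is regular.

A vector whose range has diameter at most $1$ is regular. To see this, let $F(x)=\mathbb E\psi(x+G)$. The Cauchy–Schwarz inequality gives
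$$(F(x')-F(x))^2\le(e^{\|x-x'\|^2}-1)\operatorname{Var}\psi(x+G).$$
So $\operatorname{Var}F(S)\le\frac{e-1}2\,\mathbb E\operatorname{Var}(\psi(S+G)\mid S)$, and (5) follows from the Gaussian Poincaré inequality.

For the lower bound in (11), split the blocks into $k$ groups of at most $2M/k$ blocks. Independently in each group, choose a block uniformly and put $S_i=(2b)^{-1/2}$ on it. This vector is regular, and $\mathbb ES_i\ge ck/(M\sqrt b)$ for all $i$.

For the upper bound, let $S\in\mathcal E(\Theta^{(k)})$ be regular. At least half of the blocks are nonzero with probability at most $p=2k/M\le1/2$. On such a block put $U=b^{-1/2}\sum_iS_i$. The Poincaré inequality and Jensen's inequality give $\mathbb Ee^{c|U-\mathbb EU|}\le2$. Since $U=0$ with probability at least $1-p$, we get first $\mathbb EU\le C$ and then $\mathbb EU\le Cp\log(e/p)$. Hence at least $n/4$ coordinates have $\mathbb ES_i\le Cp\ell/\sqrt b$, which proves (11).

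## Appendix B. Proofs of the main results

A two-point argument with $\theta=\gamma=0$ shows that $R$ and $R_\sigma$ are at least $cn^{-1/2}$. They are also bounded above. In view of (7), we may assume throughout that $n$ is large.

### B.1. Two transformations of a Gaussian observation

The first lemma turns a signed kernel into a Markov kernel. Lou, Bresler and Pananjady (2024) use this principle for other reductions. Put $\kappa_1=1/(12L)$ and $\kappa_2=1/(8L^3)$.

**Lemma 1.** *There are Markov kernels that transform $\mathcal N(\mu,1)$, with total variation error at most $Cn^{-4}$, into*

*(a) $\mathcal N(\kappa_1\sin^2(\mu/L),1)$, for all $\mu\in\mathbb R$;*

*(b) $\mathcal N(0,1+\kappa_2\mu)$, for all $|\mu|\le1$.*

*Proof.* Let $\mathcal U$ be the set of complex numbers within distance $L$ of the range of $\mu$. The target density $p_\mu(w)$ extends holomorphically in the parameter to a neighbourhood of $\mathcal U$. For $\zeta\in\mathcal U$ we have $|\sin^2(\zeta/L)|\le3$ in case (a), and $|\kappa_2\zeta|\le1/(4L^2)$ in case (b). In both cases,
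$$\int p_\zeta=1,\qquad|p_\zeta(w)|\le Ce^{-w^2/4},\qquad|\log(p_\zeta(w)/\varphi(w))|\le1\ \text{ for }|w|\le L.$$
Set $p_\zeta=0$ outside $\mathcal U$, and define
$$k(w\mid x)=1_{\{|w|\le L\}}\,\mathbb E\operatorname{Re}p_{x+iG}(w).$$
This function is nonnegative, and its integral in $w$ is at most $1+Cn^{-4}$. Divide it by this bound and place the missing mass anywhere.

If $x\sim\mathcal N(\mu,1)$, the law of $x+iG$ is rotation invariant about $\mu$. The mean value property on the disc of radius $L$ gives $\mathbb Ek(w\mid x)\ge(1-e^{-L^2/2})p_\mu(w)$ for $|w|\le L$. The claim follows. ∎

### B.2. Decomposition of a prior into regular parts

The next lemma decomposes any prior into regular parts, in a way that the data can imitate. Decompositions of measures into concentrated parts appear in Austin (2018) and El Alaoui and Montanari (2022). The convex envelope below is the one used for strong data processing inequalities by Anantharam et al. (2013). Put $k_n=\lceil\log_2n\rceil+16$ and $M_n=1+8k_n^2$.

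**Lemma 2.** *Let $X\in\mathbb R^n$ take finitely many values. There is a finite-valued $\omega$ such that $X/\sqrt2$ is regular conditionally on each value of $\omega$. Moreover, some randomized function $\hat\omega$ of $X+M_n^{-1/2}G$ makes the laws of $(X,\omega)$ and $(X,\hat\omega)$ differ by at most $1/100$ in total variation.*

*Proof.* Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. For a law $P$ on the range of $X$, let
$$\Psi_{v,\eta}(P)=\mathsf I(X;X+\sqrt vG)-\eta\,\mathsf H(X).$$
This function is continuous on a simplex. Let $V_{v,\eta}\ge0$ be its difference from its lower convex envelope. If $\omega$ is jointly distributed with $X$ and has posteriors $P_\omega$, its *gain* is
$$\mathcal G_{v,\eta}(\omega):=\Psi_{v,\eta}(P)-\mathbb E\Psi_{v,\eta}(P_\omega)=\mathsf I(\omega;X+\sqrt vG)-\eta\,\mathsf I(\omega;X).$$
By Carathéodory's theorem, $V_{v,\eta}(P)$ is the largest possible gain, and a finite-valued $\omega$ attains it. In particular $V_{v,\eta}$ is nonincreasing in $v$. Jensen's inequality for the envelope gives
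$$\mathbb EV_{v,\eta}(P_\omega)\le V_{v,\eta}(P)-\mathcal G_{v,\eta}(\omega).\tag{12}$$
We omit $\eta$ when it equals $1/4$.

*Step 1: halving $V$ with noisy observations.* Let $v'=v+1/k_n\le2$ and $q=8k_n$. Let $\mathbf y=(y^1,\dots,y^q)$ be conditionally independent $\mathcal N(X,vI_n)$ vectors. We construct a randomized function $\omega$ of $\mathbf y$ such that
$$\mathbb EV_{v'}(P_\omega)\le\tfrac12V_v(P).\tag{13}$$
If $V_{v'}(P)\le V_v(P)/2$, a constant will do.

Otherwise, let $\omega^*$ attain $V_{v'}(P)$ and be independent of $\mathbf y$ given $X$. Draw $\omega$ afresh from the conditional law of $\omega^*$ given $\mathbf y$. Then $(\omega,\mathbf y)$ and $(\omega^*,\mathbf y)$ have the same law, so
$$\mathsf I(\omega;X)+\mathsf I(\omega;\mathbf y\mid X)=\mathsf I(\omega;\mathbf y)=\mathsf I(\omega^*;\mathbf y)\le\mathsf I(\omega^*;X).\tag{14}$$
By conditional independence, some $t$ satisfies $\mathsf I(\omega;y^t\mid X)\le\mathsf I(\omega;\mathbf y\mid X)/q$.

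Talagrand's (1996) inequality states that $W_2^2(\nu,\nu_0)\le2v\,\mathrm{KL}(\nu\|\nu_0)$ when $\nu_0=\mathcal N(x,vI_n)$. Apply it conditionally on $(X,\omega)$. We obtain a vector $y$ with conditional law $\mathcal N(X,vI_n)$ and
$$\mathbb E\|y^t-y\|^2\le4\,\mathsf I(\omega;\mathbf y\mid X)/q.$$
The chain rule and the bound $\mathsf I(U;U+k_n^{-1/2}G)\le k_n\mathbb E\|U\|^2/2$, with $U=y^t-y$, now give
$$\mathsf I(\omega^*;X+\sqrt{v'}G)=\mathsf I(\omega;y^t+k_n^{-1/2}G)\le\mathsf I(\omega;y)+\tfrac14\mathsf I(\omega;\mathbf y\mid X).$$
Together with (14), this shows that $\mathcal G_v(\omega)\ge V_{v'}(P)>V_v(P)/2$. Now (13) follows from (12) and $V_{v'}\le V_v$.

*Step 2: iteration.* By sufficiency, $X+M_n^{-1/2}G$ can be split into $M_n$ conditionally independent $\mathcal N(X,I_n)$ vectors. For the first of them, $y^0$, we have $\mathsf I(X;X+G\mid y^0)\le\frac n2\log2$, because $X+G-y^0\sim\mathcal N(0,2I_n)$. Also $V_1\le\mathsf I(X;X+G)$. A sufficiently fine finite quantization $\omega_0$ of $y^0$ therefore satisfies $\mathbb EV_1(P_{\omega_0})\le n$.

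Apply Step 1 to the current posterior $k_n$ times, with $v$ running from $1$ to $2$. Each round uses $q$ fresh vectors, to which we add noise of variance $v-1$. The resulting history $\omega_1$ is a randomized function of the observation, and $\mathbb EV_2(P_{\omega_1})\le2^{-16}$.

*Step 3: exact regularity.* Given $\omega_1$, let $\omega_2$ attain $V_{2,1/2}(P_{\omega_1})$, and put $\omega=(\omega_1,\omega_2)$. The gain of $\omega_2$ for $\eta=1/2$ is nonnegative, and its gain for $\eta=1/4$ is at most $V_2(P_{\omega_1})$. Subtracting gives $\mathsf I(\omega_2;X\mid\omega_1)\le2^{-14}$. Define $\hat\omega$ by drawing $\omega_2$ from its law given $\omega_1$ alone. Pinsker's inequality gives the total variation bound.

By (12), $V_{2,1/2}(P_\omega)=0$. Work under $P_\omega$ and put $y=X+\sqrt2G$. For a centered function $h$, consider a sign equal to $\pm1$ with conditional probabilities $(1\pm th(X))/2$. Its gain is nonpositive. Expanding to order $t^2$ gives
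$$\mathbb E\big(\mathbb E[h\mid y]\big)^2\le\tfrac12\mathbb Eh^2.$$
By duality, $\operatorname{Var}\mathbb E[\psi(y)\mid X]\le\frac12\operatorname{Var}\psi(y)$. Hence
$$\operatorname{Var}\psi(y)\le2\,\mathbb E\operatorname{Var}(\psi(y)\mid X)\le4\,\mathbb E\|\nabla\psi(y)\|^2,$$
which is (5) for $X/\sqrt2$. ∎

### B.3. Proposition 1 and the upper bounds in Theorems 1 and 3

*Proof of Proposition 1.* We use the minimax theorem in the following form (Le Cam, 1986, Chapter 2). In a dominated experiment with finitely many actions and a bounded loss, some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors. So it suffices to treat one such prior on $\mu$.

The vector $S=(\sin^2(\mu_i/L))_i$ lies in $\mathcal E(\Theta)$. By Lemma 1(a) we can observe $\kappa_1S+G$, up to a total variation error $Cn^{-3}$. Apply Lemma 2 to $X=\kappa_1S/\sqrt{M_n}$.

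Given $\omega$, the vector $X/\sqrt2$ is regular and lies in $\mathcal E(\Theta)$. By (6), the set $I(\omega)$ of its coordinates with conditional mean below $2\delta$ has more than $(2\delta)^{-2}$ elements. The average of $S_i$ over $I(\omega)$ has expectation at most
$$2\delta\sqrt{2M_n}/\kappa_1\le C\ell^{3/2}\delta.$$
It exceeds fifty times this bound with probability at most $1/50$. The rule $I(\hat\omega)$ thus fails with probability at most $1/50+1/100+Cn^{-3}\le1/20$. ∎

*The error of $\hat v$.* We may assume $\delta=\delta(\Theta)\le1/2$, since otherwise the bound (15) below holds for any estimate in $[1/2,10]$. Given $(y',I)$, the $y_i''$ are independent Gaussian variables with variance
$$\frac{2v}{v+v_0}=1+\frac{v-v_0}{v+v_0}.$$
By Hoeffding's inequality, $T(v_0)$ is within $C_0\ell^{3/2}\delta$ of its conditional mean, except with probability $n^{-2}$.

If $v=v_0$, then $y'$ and $y''$ are independent $\mathcal N(\mu',I_n)$ vectors, with $\mu'=\mu/\sqrt{2v_0}\in\Theta$. The conditional mean of $T(v_0)$ is $1-2|I|^{-1}\sum_I\sin^2(\mu_i'/L)$. So $v_0$ is accepted with probability at least $19/20-n^{-2}$. If only $|v-v_0|\le1/n$, this probability changes by $O(n^{-1/2})$.

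If $v>v_0$, then whatever the set $I$, the conditional mean is at most
$$\exp\Big(-\frac{v-v_0}{10L^2}\Big)\le1-\frac{v-v_0}{20L^2}.$$
Thus all grid points below $v-80L^2C_0\ell^{3/2}\delta$ are rejected, except with probability $O(1/n)$. Consequently
$$\mathbb P\big(|\hat v-v|>C\ell^{5/2}\delta(\Theta)\big)\le1/12.\tag{15}$$
This is the upper bound in Theorem 3.

In model (3), the vectors $a$ and $a\pm z$ have means in $4\Theta_2$. Their coordinates are independent, with variances $\tau^2$ and $v_\pm=(1\pm\beta)^2\tau^2+\sigma^2$, all in $[1/2,10]$. Since $\beta=(v_+-v_-)/(4\tau^2)$, three applications of (15), together with (7), give the first inequality in (9). ∎

### B.4. The lower bounds in Theorems 1 and 3

We show that the mean of a regular vector can be concealed by adding independent copies with suitable weights. The weights move in such a way that the higher cumulants of the sum do not change.

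**Lemma 3.** *Let $t_0=1/(160m^3)$. There are smooth functions $c_1,\dots,c_m:[0,t_0]\to(0,1/m]$ such that*
$$|\dot c_j|\le4,\qquad\sum_j\dot c_j=1,\qquad\sum_j\dot c_j\,c_j^{\,k}=0\quad(1\le k<m).$$

*Proof.* Let $h=1/(2m^3)$. Solve
$$\dot c_j=\prod_{k\ne j}\frac{c_k}{c_k-c_j},\qquad c_j(0)=hj^2.$$
The right-hand sides are the Lagrange interpolation weights at $0$, which gives the identities. At time $0$ their absolute values are $2(m!)^2/((m-j)!(m+j)!)\le2$. While each $c_k$ stays within $h/20$ of its starting point, they are at most
$$2\prod_k\Big(1+\frac1{20k^2}\Big)\prod_{k\ne j}\Big(1-\frac1{10(k-j)^2}\Big)^{-1}<4.$$
So the solution stays in that region up to time $h/80=t_0$. ∎

Let $S$ and $\delta$ be admissible in (6). After a diagonal contraction we may assume $\mathbb ES=\delta\mathbf 1-e$, with $\|e\|\le1$. For independent copies $S^1,\dots,S^m$, put
$$\bar S_t=\sum_jc_j(t)S^j,\qquad b_t=-\delta\sum_jc_j(t),\qquad x_t=b_t\mathbf 1+\bar S_t+G.$$
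Then $\bar S_t\in\mathcal E(\Theta_m)$, $b_t\in[-1,0]$ and $b_0-b_{t_0}=\delta t_0$.

**Lemma 4.** *The total variation distance between the laws of $x_0$ and $x_{t_0}$ is at most $3t_0$.*

*Proof.* The vector $Z=S-\mathbb ES+G$ is centered and has Poincaré constant at most $2$. We use iterated Stein kernels, as in Courtade, Fathi and Pananjady (2019) and Fathi (2021).

Put $K_1(Z)=Z$. Given $K_k$, inequality (5) and the Riesz representation theorem provide a tensor field $K_{k+1}$ such that
$$\mathbb E\langle K_k-\mathbb EK_k,\psi(Z)\rangle=\mathbb E\langle K_{k+1},\nabla\psi(Z)\rangle$$
for all smooth Lipschitz tensor fields $\psi$, with $\mathbb E\|K_{k+1}\|^2\le2\,\mathbb E\|K_k\|^2$. Thus $\mathbb E\|K_k\|^2\le2^kn$.

By Lemma 3, $w=1-\sum_jc_j^2$ does not depend on $t$, and $w\ge1/2$. For independent copies $Z^j$ of $Z$, the vector $x_t$ has the law of $U_t+\sqrt wG$, where
$$U_t=\sum_jc_j(t)(Z^j-e).$$
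Let $|\psi|\le1$ and $F(x)=\mathbb E\psi(x+\sqrt wG)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^kF\|^2\le2^kk!$ everywhere. Applying the identity above $m$ times in the variable $Z^j$ yields
$$\mathbb E\langle Z^j,\nabla F(U_t)\rangle=\sum_{k=2}^mc_j^{k-1}\langle\mathbb EK_k,\mathbb E\nabla^kF(U_t)\rangle+c_j^m\,\mathbb E\langle K_{m+1}(Z^j),\nabla^{m+1}F(U_t)\rangle.$$
Multiply by $\dot c_j$ and sum over $j$. The first sum cancels by Lemma 3. Therefore
$$\Big|\frac d{dt}\mathbb EF(U_t)\Big|\le\sqrt2+4m\cdot m^{-m}\,2^{m+1}\sqrt{n\,(m+1)!}\le3$$
for large $n$, since $n\le e^m$. Integrate over $[0,t_0]$. ∎

Apply Lemma 1(b) to each coordinate of $x_t$. Up to a total variation error $Cn^{-3}$, the result has the law of
$$y=\mu+\sqrt{v_t}\,G',\qquad v_t=1+\kappa_2b_t,\qquad\mu_i=(\kappa_2\bar S_{t,i})^{1/2}G_i.$$
With probability $1-o(1)$ we have $\max_i|G_i|\le L$, and then $2\mu\in\Theta_m$. The two laws of $y$, for $t=0$ and $t=t_0$, are at distance $o(1)$. Their noise variances differ by $\kappa_2\delta t_0\ge c\ell^{-9/2}\delta$.

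An estimator with error below half this difference, with probability $3/4$ throughout $\Theta_m$, would give a test with total error $1/2+o(1)$. This is impossible, which proves the lower bound in Theorem 3.

Next put $a=(y+G'')/\sqrt2$ and $z=(y-G'')/\sqrt2$. Given $\mu$, this is model (3) with
$$\beta=\frac{v_t-1}{v_t+1},\quad\tau^2=\frac{v_t+1}2,\quad\sigma^2=\frac{2v_t}{v_t+1},\quad\gamma=\frac\mu{\sqrt2},\quad\theta=(1-\beta)\gamma.$$
Both $\gamma$ and $\theta$ lie in $\Theta_m$ when $2\mu$ does. The two values of $\beta$ differ by at least $\kappa_2\delta t_0/2$. The same testing argument gives the second inequality in (9).

Finally, suppose $\Theta+\Theta\subset K\Theta$. By solidity, $\Theta_2\subset K\Theta$ and $\Theta_m\subset M\Theta$ with $M=K^{\lceil\log_2m\rceil}$. Apply the lower bounds to $\Theta/M$ and use (7). This gives (10), for $R$ and for $R_\sigma$. ∎

### B.5. Proof of Proposition 2

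Put $D=\beta-b$, $\lambda=1/(1+\tau^2)$, $q=\lambda\tau^2$, $x=jqD$ and $w_i=e^{-\lambda\gamma_i^2/2}$. For bounded $\psi$,
$$\mathbb E\,e^{-a_i^2/2}\psi(a_i)=\sqrt\lambda\,w_i\,\mathbb E\psi(\lambda\gamma_i+\sqrt qG).$$
The product formula for sines then gives
$$\mathbb EH_j(b)=e_j\,e^{-xD/2}\cosh(x)\,\big(U\tanh x+U'\big),\qquad e_j=\sqrt\lambda\,e^{-j(\sigma^2+q)/2},$$
where
$$U=\frac1N\sum_\Lambda w_i\cos(\sqrt j\lambda\gamma_i)\cos\big(\sqrt j(D\lambda\gamma_i+\theta_i)\big),$$
and $U'$ is the same average with both cosines replaced by sines.

Since $|D|\le2$, we have $e^{-xD/2}\cosh x\ge1/2$. Write $Q_j=Q(j^{-1/2})$. The assumption gives
$$Q_j\le\ell^{-5},\qquad1-U\le Cj\ell^{-5},\qquad|U'|\le C\ell^{-5}j|D|+jQ_j.$$
For $j\le\lceil\ell^2\rceil$ and large $n$, it follows that
$$|\mathbb EH_j(\beta)|\le je_jQ_j,\qquad\min(1,j|D|)\le C\big(|\mathbb EH_j(b)|/e_j+jQ_j\big).\tag{16}$$

The summands of $H_j$ are bounded by $1$, and their derivatives in $b$ by $\sqrt j$. The Sobolev inequality on $[-1,1]$ gives $\mathbb E\sup_b|H_j-\mathbb EH_j|^2\le Cj/N$. So there is an absolute $j_0$ such that, with probability at least $3/4$,
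$$\sup_b|H_j-\mathbb EH_j|\le j^2/(2\sqrt N)\quad\text{for all }j\ge j_0.\tag{17}$$

Let $\varepsilon_j=j/(e_j\sqrt N)$. This sequence increases, with $\varepsilon_{j+1}\le C\varepsilon_j$ and $\varepsilon_j\le Ce^{2j}n^{-1/2}$. The sequence $Q_j$ is nonincreasing. Let $j_*$ be the least $j\ge j_0$ with $Q_j\le\varepsilon_j/2$. For large $n$ we have $j_*\le\lceil\ell^2\rceil$.

Either $j_*=j_0$, or $\varepsilon_{j_*}\le CQ_{j_*-1}$. In both cases
$$\varepsilon_{j_*}\le C\min_{j\ge1}(\varepsilon_j+Q_j)\le C'\ell^{-5}.$$
On the event (17), the first part of (16) shows that $\beta\in\mathcal C_k$ for all $k\ge j_*$. Hence $\hat\beta\in\mathcal C_{j_*}$. The second part of (16) gives
$$\min(1,j_*|\hat\beta-\beta|)\le Cj_*\varepsilon_{j_*}.$$
The right-hand side is below $1$ for large $n$, so $|\hat\beta-\beta|\le C\varepsilon_{j_*}$. ∎

### B.6. Proof of Theorem 2

Constants may now depend on $d$ and the Besov parameters. The function $B_n$ is nondecreasing, and $B_n(Mh)\le M^2B_n(h)$ for $M\ge1$.

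*Upper bound.* On the finest level, (4) gives
$$\frac1N\sum|\theta_i|^\pi\le Cn^{-s\pi/d},\qquad\frac1N\sum|\gamma_i|^{\pi'}\le Cn^{-s'\pi'/d}.$$
The assumption of Proposition 2 therefore holds for large $n$.

By Carathéodory's theorem, these two averages and $Q(h)$ are reproduced by a law on $(\theta,\gamma)$ with at most four atoms. Each atom contributes at most $CB_n(h)$ to $Q(h)$. Thus $Q(h)\le CB_n(h)$.

If $\kappa\ge1/2$, take $j=1$ in Proposition 2. If $\kappa<1/2$, take $j=\lfloor(1/2-\kappa)\ell/4\rfloor$. Then $e^{2j}n^{-1/2}$ is negligible compared with $n^{-\kappa}/\ell\le B_n(\ell^{-1/2})$, and $Q(j^{-1/2})\le CB_n(\ell^{-1/2})$.

*Lower bound.* Let $h=c_0\ell^{-1/2}$, with $c_0$ a small absolute constant. Write $B_n(h)=\rho uv$, where
$$\rho\le1,\qquad u,v\le h,\qquad\rho u^\pi\le n^{-s\pi/d},\qquad\rho v^{\pi'}\le n^{-s'\pi'/d}.$$
Fix a real odd Schwartz function $k$ with $\int k(x)e^{itx}dx=it$ for $|t|\le1$, and let $k_1=\int|k|\ge1$. Let $\nu$ be the signed measure on $\mathbb R^2$ with density $k(x/v)k(y/u)/(uvk_1^2)$. It has total mass $0$ and total variation $1$. Moreover,
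$$\hat\nu(t_1,t_2)=-uv\,t_1t_2/k_1^2\qquad\text{for }|t_1|,|t_2|\le1/h.$$

For a small constant $c_1$, put $\beta_0=c_1\rho uv/k_1^2$. Under hypothesis $\pm$, let the pairs $(\gamma_i,\mu_i)$ be independent compound Poisson vectors with Lévy measure $c_1\rho(|\nu|\pm\nu)$. Set
$$\beta=\mp\beta_0,\qquad\theta_i=\mu_i-\beta\gamma_i,\qquad\sigma=\tau=1.$$
The characteristic function of $(a_i,z_i)$ is
$$\exp\Big(c_1\rho\big(\widehat{|\nu|}-1\big)-\tfrac12t_1^2-\tfrac12(1+\beta_0^2)t_2^2\pm\big(c_1\rho\,\hat\nu+\beta_0t_1t_2\big)\Big).$$
It is the same under both hypotheses on the square $[-1/h,1/h]^2$.

Both laws are convolutions of a probability measure with $\mathcal N(0,I_2/2)$. Let $\chi$ be a smooth cutoff supported in $[-1,1]^2$ and equal to $1$ on $[-1/2,1/2]^2$. Split the Gaussian density in the Fourier domain by means of $\chi(ht)$. The low-frequency part contributes equally to the two laws. The $L^1$ norm of the other part is at most a constant times the $H^2$ norm of $e^{-\|t\|^2/4}(1-\chi(ht))$, which is at most $Ce^{-c/h^2}\le n^{-2}$. So the laws of the two full samples are at total variation distance $O(1/n)$.

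It remains to check the constraints. The number of jumps is Poisson with mean $c_1\rho\le1$, and $k$ decays rapidly. Hence, for every $p>0$,
$$\mathbb E|\gamma_i|^p\le C_pc_1\rho v^p,\qquad\mathbb E|\mu_i|^p\le C_pc_1\rho u^p.$$
Since $\beta_0v\le u$, we get $\mathbb E|\theta_i|^\pi\le Cc_1n^{-s\pi/d}$. The $j$-th entry $b_j$ of the sequence in (4) therefore satisfies
$$\mathbb P\big(b_j>\varepsilon2^{-(J-j)s}\big)\le Cc_1\varepsilon^{-\pi}2^{-(J-j)d\pi/2}.$$
Choose $\varepsilon$ small, and then $c_1$ small. Then $\theta\in\mathcal B^s_{\pi,r}(A)$ with probability at least $19/20$, and likewise $\gamma\in\mathcal B^{s'}_{\pi',r'}(A')$.

An estimator with error below $\beta_0$, with probability $3/4$ on the two bodies, would now give a test with total error at most $7/10$. This contradicts the total variation bound. Hence $R\ge\beta_0\ge cB_n(\ell^{-1/2})$. Together with $R\ge cn^{-1/2}$, this proves the rate. The last assertion of the theorem follows from $n^{-\kappa}/\ell\le B_n(\ell^{-1/2})\le n^{-\kappa}$. ∎
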